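# Rounding Near-Optimal Experimental Designs in Input-Sparsity Time and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of rounding a fractional experimental design on $n$ points in $\mathbb R^p$ to $k$ unweighted points. Published algorithms for general optimality criteria select or exchange one point at a time. We show that essentially their best ratio, $\rho=k/(\sqrt{k+1}-\sqrt p)^2$, can be reached for about the cost of one least-squares solve. This holds for every $k\ge p$ and every regular criterion, with or without replacement. One deterministic algorithm attains $\rho$ in $O(np^{\omega-1})$ operations, and a second attains $(1+\gamma)\rho$ in polylogarithmic depth. A randomized algorithm attains $\rho+\gamma(\rho-1)$ in polylogarithmic depth and $\tilde O(\mathrm{nnz}(X)+p^\omega)$ work. In particular, $(1+\varepsilon)$-approximate rounding for $k=\Omega(p/\varepsilon^2)$ takes input-sparsity time with no dependence on $\varepsilon$.

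## 1. Introduction

In the linear model

$$y=X\beta_0+w, \tag{1}$$

the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times p}$ describe the available experiments, $\beta_0$ is unknown, and $w$ is i.i.d. centered noise. Only $k$ responses can be observed, and the designer must decide which. In pool-based active learning, for example, $X$ may hold millions of sparse feature vectors, so that even scanning it once per selected point is expensive.

Write $\Sigma_S=\sum_{i\in S}x_ix_i^\top$. Given an optimality criterion $f$, the task is

$$\min_{S\in\mathcal S_b(n,k)}f(\Sigma_S), \tag{2}$$

in one of two settings:

1. **With replacement** ($b=1$): $S$ is a multiset of at most $k$ indices.
2. **Without replacement** ($b=2$): $S$ is a set of at most $k$ indices.

Allen-Zhu, Li, Singh and Wang (2017) solve a continuous relaxation of Eq. (2) and round its solution $\pi$ in $k$ sequential steps and $\tilde O(nkp^2)$ time. Their main theorem covers all regular criteria. It gives ratio $1+\varepsilon$ with replacement when $k\ge32p/\varepsilon^2$. Without replacement it gives a constant ratio for $k\ge\xi p$ with $\xi>2$, and ratio $1+\varepsilon$ after more than fourfold oversampling. Later work improved these ratios but kept the sequential structure (Table 1).

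Put $\Sigma_\pi=\sum_i\pi_ix_ix_i^\top$ and

$$\rho=\frac{k}{(\sqrt{k+1}-\sqrt p)^2}.$$

In our bounds, $\tilde O(\cdot)$ hides a fixed polynomial in $\log n$ and $1/\gamma$.

**Theorem 1.1.** *Let $b\in\{1,2\}$, $n\ge k\ge p$ and $\gamma\in(0,1)$. Let $\pi$ be feasible for the relaxation in Eq. (6), with $\Sigma_\pi\succ0$. From $X$ and $\pi$ one can compute $\hat S\in\mathcal S_b(n,k)$ with any one of the following guarantees, each valid for all regular $f$ simultaneously.*

1. *Deterministically, in $O(np^{\omega-1})$ operations,*
$$f(\Sigma_{\hat S})\le\rho\, f(\Sigma_\pi). \tag{3}$$
2. *Deterministically, in depth $\tilde O(1)$ and work $\tilde O(np^{\omega-1}+p^{\omega+1/2})$,*
$$f(\Sigma_{\hat S})\le(1+\gamma)\rho\, f(\Sigma_\pi). \tag{4}$$
3. *With probability at least $0.9$, in depth $\tilde O(1)$ and work $\tilde O(\mathrm{nnz}(X)+p^\omega)$,*
$$f(\Sigma_{\hat S})\le\big(\rho+\gamma(\rho-1)\big)f(\Sigma_\pi). \tag{5}$$

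*If $\pi$ is optimal, these factors are approximation ratios for Eq. (2).*

Some consequences deserve mention.

- We have $\rho\le4$ for $k\ge4p$, and $\rho\le1+\varepsilon$ for $k\ge12p/\varepsilon^2$ and $\varepsilon\le1$. So Eq. (3) implies all three parts of the 2017 theorem. Its cost is that of forming $\Sigma_\pi$ once by block matrix multiplication.
- In Eq. (5), $\gamma$ multiplies only the excess $\rho-1$. A constant $\gamma$ thus gives ratio $1+O(\sqrt{p/k})$ for all $k\ge2p$, with work and depth bounds that do not depend on $k$.
- The depth is polylogarithmic even at $k=p$, where no selection may be wasted, and the leading constant in the ratio is preserved.

**Table 1.** Rounding algorithms for general criteria. The time to solve the relaxation is excluded throughout.

| | Without replacement? | Deterministic? | Ratio | Work | Sequential rounds |
|---|---|---|---|---|---|
| Allen-Zhu et al. (2017) | Yes | Yes | $32$ for $k\ge4p$ | $\tilde O(nkp^2)$ | $k$ |
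| Allen-Zhu et al. (2021) | Yes | Yes | $1+6\varepsilon$ for $k\ge5p/\varepsilon^2$, $\varepsilon\le1/3$ | $\tilde O(np^2)$ † | up to $k/\varepsilon$ |
| Lau et al. (2025) | No | Yes | $(1-\sqrt{(p-1)/k})^{-2}$ | $O(nkp^{\omega+1})$ | $k$ |
| Eq. (3) | Yes | Yes | $\rho$ | $O(np^{\omega-1})$ | $O(n)$ |
| Eq. (4) | Yes | Yes | $(1+\gamma)\rho$ | $\tilde O(np^{\omega-1}+p^{\omega+1/2})$ | $\tilde O(1)$ |
| Eq. (5) | Yes | No | $\rho+\gamma(\rho-1)$ | $\tilde O(\mathrm{nnz}(X)+p^\omega)$ | $\tilde O(1)$ |

† As stated in Theorem 2.1 of the arXiv version. Each exchange of that algorithm scans the pool.

The main tool is a bound on the change of a barrier potential when many points are selected at once. The bound is quadratic in the selection variables and holds for every batch, so it can be derandomized in parallel. For $k$ close to $p$ we apply it alternately to add and to delete points, approaching the budget from both sides.

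### 1.1. Notations

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The spectral norm is $\|\cdot\|$ and the pseudoinverse is $A^+$. The rows of $X$ indexed by $S$ form $X_S$. We assume that no row is zero, so the number of nonzero entries satisfies $\mathrm{nnz}(X)\ge n$.

We use exact real arithmetic with comparisons and scalar square roots. *Work* counts operations, and *depth* is the longest chain of dependent operations. The constant $\omega\in(2,3]$ is the exponent of any recursive bilinear matrix multiplication algorithm. A $d\times d$ product then takes work $O(d^\omega)$ and depth $O(\log d)$.

Inversion takes $O(d^\omega)$ sequential operations (Bunch & Hopcroft, 1974). In depth $O(\log^2d)$ it takes work $\tilde O(d^{\omega+1/2})$ deterministically (Preparata & Sarwate, 1978) and $\tilde O(d^\omega)$ with randomization (Kaltofen & Pan, 1991).

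### 1.2. Related work

Allen-Zhu et al. (2021) removed the oversampling from their earlier theorem by an exchange algorithm. Song et al. (2022) accelerated the search within an exchange, and Lau & Zhou (2022) refined the analysis for particular criteria. Nikolov et al. (2022) obtained smaller budgets for A- and D-optimality. They also showed that, for E-optimality, $k=\Omega(p/\varepsilon^2)$ is necessary to come within $1+\varepsilon$ of the relaxation.

The closest result in ratio is that of Lau, Wang & Zhou (2025), proved by interlacing polynomials in the with-replacement setting. Their ratio is slightly smaller than $\rho$, by a factor $1+O(1/\sqrt{kp})$. Our improvement lies in work and depth.

The closest result in cost is that of Lee & Sun (2017), who construct linear-size spectral sparsifiers by a randomized algorithm with nearly optimal work and polylogarithmic depth. Their output is reweighted, so it is not a design. Their bounds also carry powers of $1/\varepsilon$ and unspecified constants in the size.

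We borrow several ideas.

- The resolvent barrier is due to Batson, Spielman & Srivastava (2012). Section 3.2 derandomizes an unweighted, one-sided variant of the online barrier method of Cohen, Musco & Pachocki (2016), which builds on Lee & Sun (2015).
- Our second potential is a polynomial form of the exponential barrier of Lee & Sun (2017).
- Lemma 3.4 follows the parallel derandomization of quadratic objectives by Luby (1993). Using it in many small steps is in the spirit of Ghaffari, Grunau & Rozhoň (2023).
- The deletion step in Section 3.4 is a form of restricted invertibility (Spielman & Srivastava, 2012).
- Lemma 3.7 is standard leverage-score sketching (Spielman & Srivastava, 2011; Clarkson & Woodruff, 2013).

## 2. Regular criteria and continuous relaxation

**Definition 2.1** (Allen-Zhu et al., 2017). A criterion $f$ on positive definite matrices is *regular* if:

1. it is convex, possibly after an increasing transformation;
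2. $A\preceq B$ implies $f(A)\ge f(B)$;
3. $f(tA)=t^{-1}f(A)$ for $t>0$.

The A-, D-, T-, E-, V- and G-criteria are regular. The relaxation is

$$\min_\pi f(\Sigma_\pi)\quad\text{s.t.}\quad\pi\ge0,\quad\sum_i\pi_i\le k,\quad\text{and }\pi_i\le1\text{ if }b=2. \tag{6}$$

Every design is feasible, so the value of Eq. (6) is at most that of Eq. (2).

It suffices to treat $b=2$. For $b=1$, replace each point with $\pi_i>1$ by $\lceil\pi_i\rceil$ copies sharing its weight equally. This at most doubles $n$. Copies share one stored row and are merged, by adding their weights, in sparse matrix computations.

## 3. Sparsification via batched barriers

### 3.1. The whitening trick

If $\Sigma_S\succeq t\Sigma_\pi$ with $t>0$, then $f(\Sigma_S)\le t^{-1}f(\Sigma_\pi)$. This matrix inequality is invariant under invertible changes of coordinates. Following Allen-Zhu et al. (2017), we therefore assume $\Sigma_\pi=I$ in the analysis. The algorithms need no matrix square root: they use $\Sigma_\pi$ in place of $I$, and $x_i^\top\Sigma_\pi^{-1}x_j$ for inner products.

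Define

$$\tau=\frac{\sqrt{k+1}\,(\sqrt{k+1}-\sqrt p)}k,\qquad\lambda=\frac{\sqrt p\,(\sqrt{k+1}-\sqrt p)}k.$$

Then

$$0<\tau<1,\qquad\tau-\lambda=1/\rho,\qquad\tau(k+p/\lambda)=k+1. \tag{7}$$

For weights $a\in[0,1]^n$ we always write $A=\sum_ia_ix_ix_i^\top$.

### 3.2. One point at a time

**Lemma 3.1.** *Let $M_0\succ0$ and $A\ne0$. In $O(np^{\omega-1})$ operations one can find $S$ with*
$$M_0-A+\Sigma_S\succ0,\qquad|S|<\sum_ia_i+\langle A,M_0^{-1}\rangle.$$

*Proof.* We choose indicators $s_1,\dots,s_n$ in order, keeping $M_i=M_{i-1}+(s_i-a_i)x_ix_i^\top$ positive definite. Let $R_i=\sum_{j>i}a_jx_jx_j^\top$ and
$$\Psi_i=\sum_{j\le i}s_j+\sum_{j>i}a_j+\langle R_i,M_i^{-1}\rangle.$$
At step $i$ write $a=a_i$, $z=s_i-a$, $N=M_{i-1}^{-1}$, $K=x_i^\top Nx_i$ and $H=x_i^\top NR_iNx_i$. A choice keeps $M_i\succ0$ exactly when $1+zK>0$. For such a choice, Sherman–Morrison gives
$$\Psi_i-\Psi_{i-1}=z-aK-\frac{zH}{1+zK}.$$

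If $aK\ge1$, choosing $s_i=1$ makes this at most $-a$. Otherwise both choices are allowed. Draw $s_i=1$ with probability $a(1+(1-a)K)$, and $s_i=0$ with the complementary probability $(1-a)(1-aK)$. Then $\mathbb E[z/(1+zK)]=0$, and the expected change is $-a^2K$.

Taking the better allowed choice thus never increases $\Psi$, and decreases it at least once. Hence $|S|=\Psi_n<\Psi_0$.

For the running time, consider a block of consecutive points, stored as the columns of $V$. Let $N$ be the inverse before the block and $R$ the suffix sum after it. We compute the block's decisions recursively from $K=V^\top NV$ and $H=V^\top NRNV$.

Split the block into halves, and let $D_2$ be the diagonal matrix of the weights $a_i$ in the second half. The first half has data $K_{11}$ and $H_{11}+K_{12}D_2K_{21}$. Once it is decided, let $Z_1$ be its matrix $\mathrm{diag}(s_i-a_i)$ and set
$$E=\begin{pmatrix}-Z_1(I+K_{11}Z_1)^{-1}K_{12}\\ I\end{pmatrix}.$$
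The inverse exists because the updated $M$ is nonsingular. By Woodbury's identity the updated inverse satisfies $N'V_2=NVE$. So the second half has data $(K_{21}\ \ K_{22})E$ and $E^\top HE$.

A block of size $m$ costs $c(m)=2c(m/2)+O(m^\omega)=O(m^\omega)$. Use $\lceil n/p\rceil$ blocks of size at most $p$. Between blocks, update $M$ and $R$ and recompute $N,K,H$ in $O(p^\omega)$ operations. ∎

### 3.3. Many points at a time

For $J\succ0$ and symmetric $Z$ with $Z+J^{-1}\succ0$, define $\Gamma_J(Z)=Z(I+JZ)^{-1}$. This is the parallel sum of $Z$ and $J^{-1}$ (Anderson & Duffin, 1969). Completing the square gives

$$v^\top\Gamma_J(Z)v=\min_u\big\{(v-u)^\top Z(v-u)+u^\top J^{-1}u\big\}. \tag{8}$$

In particular, $\Gamma_J(Z)$ decreases as $J$ increases.

Fix $\theta,\zeta>0$ and an integer $q\ge1$. To $M\succ0$ and $C\succeq0$ we associate

$$N=M^{-1},\quad P=I+\frac\theta qN,\quad J=N+\theta N^2,\quad G=N(C+\zeta\theta P^{q-1})N, \tag{9}$$

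and the potential $\Phi_C(M)=\langle C,N\rangle+\zeta\,\mathrm{tr}P^q$. Its first term will pay for future selections. Its second term keeps $\|N\|$ small.

**Lemma 3.2.** *If $Z+J^{-1}\succ0$, then $M+Z\succ0$ and*
$$\Phi_C(M+Z)\le\Phi_C(M)-\langle G,\Gamma_J(Z)\rangle.$$

*Proof.* Positivity follows from $M\succeq J^{-1}$. We have
$$(M+Z)^{-1}=N-N\Gamma_N(Z)N\preceq N-N\Gamma_J(Z)N,$$
which handles the first term.

For the second, let $D=\sqrt\theta\,NP^{-1/2}$ and $W=D\Gamma_N(Z)D$. The new value of $P$ is $P'=P^{1/2}(I-W/q)P^{1/2}$. As $P'\succ0$, we have $W\prec qI$.

Since $N+D^2\preceq J$, all vectors $u,v$ satisfy
$$u^\top N^{-1}u+v^\top D^{-2}v\ge(v-u)^\top(N+D^2)^{-1}(v-u)\ge(v-u)^\top J^{-1}(v-u).$$
With Eq. (8) this gives $\Gamma_N(Z)+D^{-2}\succ0$, that is, $W\succ-I$.

The Lieb–Thirring inequality states that $\mathrm{tr}(P^{1/2}VP^{1/2})^q\le\mathrm{tr}(P^qV^q)$ for $P,V\succeq0$. Also $(1-y/q)^q\le e^{-y}\le(1+y)^{-1}$ for $-1<y<q$. Therefore $\mathrm{tr}P'^q\le\langle P^q,(I+W)^{-1}\rangle$. Finally,
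$$(I+W)^{-1}=I-D\,\Gamma_{D^2}(\Gamma_N(Z))\,D=I-D\,\Gamma_{N+D^2}(Z)\,D\preceq I-D\,\Gamma_J(Z)\,D,$$
and $DP^qD=\theta NP^{q-1}N$. ∎

Next we bound $\Gamma_J$ from below by a multilinear polynomial of degree two.

**Lemma 3.3.** *Let $0<\beta<1$, $0\preceq B\preceq\beta^2J^{-1}$ and $\hat J=J/(1-\beta)$. Let $w_i>0$, $h_i=w_i^{-1}+x_i^\top\hat Jx_i$ and $0\le c_i\le1/h_i$. For every $s\in\{0,1\}^n$, the matrix $Z=\sum_is_iw_ix_ix_i^\top-B$ satisfies $Z+J^{-1}\succ0$ and*
$$\Gamma_J(Z)\succeq Q(s):=\sum_is_ic_ix_ix_i^\top-\sum_{i\ne j}s_is_jc_ic_j\,x_ix_i^\top\hat Jx_jx_j^\top-\frac B{1-\beta}.$$

*Proof.* The first claim follows from $Z\succeq-B$. For the second, use the inequalities
$$(v-u)^\top B(v-u)\le\frac{v^\top Bv}{1-\beta}+\frac{u^\top Bu}\beta\le\frac{v^\top Bv}{1-\beta}+\beta u^\top J^{-1}u$$
and
$$w_i\langle x_i,v-u\rangle^2\ge2c_i\langle x_i,v\rangle\langle x_i,v-u\rangle-\frac{c_i^2}{w_i}\langle x_i,v\rangle^2.$$
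With $Y=\sum_is_ic_ix_ix_i^\top$, they show that the expression minimized in Eq. (8) is at least
$$\sum_is_i\Big(2c_i-\frac{c_i^2}{w_i}\Big)\langle x_i,v\rangle^2-\frac{v^\top Bv}{1-\beta}+u^\top\hat J^{-1}u-2u^\top Yv.$$
The last two terms sum to at least $-v^\top Y\hat JYv$. Expand $Y\hat JY$ and use $s_i^2=s_i$. The coefficient of $s_ix_ix_i^\top$ becomes $2c_i-c_i^2h_i\ge c_i$. ∎

**Lemma 3.4.** *Let $x_i\in\mathbb R^d$, and let $F(s)$ be an affine function plus $\sum_{i\ne j}e_{ij}s_is_j$, where*
$$e_{ij}=c_ic_j(x_i^\top Gx_j)(x_i^\top\hat Jx_j).$$
*Let the entries of $r\in[0,1]^n$ be multiples of $2^{-L}$. One can deterministically find $s\in\{0,1\}^n$ with $F(s)\le F(r)$. Up to factors polylogarithmic in $n+d$, the depth is $L$ and the work is $L(n+d)d^{\omega-1}$.*

*Proof.* For $l=L,\dots,1$, move each coordinate that is an odd multiple of $2^{-l}$ by $\xi_i2^{-l}$, with $\xi_i=\pm1$. Set $\xi_i=0$ elsewhere. The vector stays in $[0,1]^n$, and $F$ changes by
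$$2^{-l}\langle\nabla F,\xi\rangle+4^{-l}\sum_{i\ne j}e_{ij}\xi_i\xi_j.$$

Place the moving coordinates at the leaves of a balanced binary tree and work upward. At each node, flip all signs in the right subtree if its interaction with the left subtree is positive. A flip preserves all interactions inside the subtree, so the quadratic term ends nonpositive. A final global flip, if needed, makes the linear term nonpositive.

Interactions at nodes with $O(d)$ leaves use only diagonal blocks of $(e_{ij})$ of order $O(d)$. Larger nodes store $Y=\sum\xi_ic_ix_ix_i^\top$, summed over their leaves, and two siblings have interaction $2\,\mathrm{tr}(GY\hat JY')$. These quantities and the gradient require $O(n/d+1)$ products of matrices of order $O(d)$. Each level of the tree is processed in parallel. ∎

We can now prove a parallel counterpart of Lemma 3.1.

**Proposition 3.5.** *Let $x_i\in\mathbb R^d$, $\eta\in(0,1)$ and $a\in[0,1-\eta]^n$. Let $M_0\succ0$, $C\succeq0$ and $A\preceq\kappa M_0$ with $\kappa\ge1$. Suppose*
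$$U\ge\max\Big\{\tfrac12,\ \sum_ia_i+\langle A+C,M_0^{-1}\rangle\Big\}.$$
*Algorithm 1 deterministically finds $S$ with*
$$M:=M_0-A+\Sigma_S\succ0,\qquad|S|+\langle C,M^{-1}\rangle\le(1+\eta)U.$$
*With $\Lambda=\mathrm{poly}(\kappa,1/\eta,\log(n+d))$, it uses at most $\Lambda$ inversions of order $d$. Its remaining operations have depth $\Lambda$ and work $\Lambda(n+d)d^{\omega-1}$.*

*Proof.* Discard points with $a_i=0$ and change coordinates so that $M_0=I$. In the original coordinates one uses $J=N+\theta NM_0N$ and replaces $P^{q-1}$ in $G$ by $M_0(I+\theta NM_0/q)^{q-1}$. Set

$$\beta=\frac\eta{20},\quad\theta=\beta^2,\quad\zeta=\frac{\beta U}{2d},\quad q=\Big\lceil\log_2\frac{4d}\beta\Big\rceil,\quad T=\Big\lceil\frac{2\kappa q^2}{\beta^4}\Big\rceil,\quad L=\Big\lceil\log_2\frac{2nT}\beta\Big\rceil.$$

The algorithm builds sets $\emptyset=S_0\subseteq\dots\subseteq S_T$. Put $\delta_i=a_i/T$ and define
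$$M_t=I+\sum_{i\in S_t}(1-a_i)x_ix_i^\top-\sum_{i\notin S_t}t\delta_ix_ix_i^\top,$$
$$C_t=C+\big((1+6\beta)(1-t/T)+2\beta\big)A,$$
$$\Psi_t=|S_t|+\sum_{i\notin S_t}(a_i-t\delta_i)+\Phi_{C_t}(M_t).$$

> **Algorithm 1 (batched rounding).** For $t=1,\dots,T$, with indices ranging over $i\notin S_{t-1}$:
>
> 1. Form $N,J,G$ by Eq. (9) from $M_{t-1}$ and $C_t$. Let $B=\sum_i\delta_ix_ix_i^\top$.
> 2. Let $w_i=1-a_i+t\delta_i$, and define $h_i$ as in Lemma 3.3.
> 3. Let $r_i$ be $(1+4\beta)\delta_ih_i$ rounded up to a multiple of $2^{-L}$. Let $c_i=(1+4\beta)\delta_i/r_i$.
> 4. Use Lemma 3.4 to find $s$ with $F(s)\le F(r)$, where
> $$F(s)=\sum_i(s_iw_i-\delta_i)-\frac{1+6\beta}T\langle A,N\rangle-\langle G,Q(s)\rangle.$$
> 5. Set $S_t=S_{t-1}\cup\{i:s_i=1\}$.
>
> Output $S_T$.

We show by induction that $M_t\succ0$ and

$$\Psi_t-\Psi_{t-1}\le\frac1T\Big(4\beta\sum_{i=1}^na_i+\frac\beta2\Big). \tag{10}$$

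Initially $\Psi_0\le\sum_ia_i+\mathrm{tr}\,C+(1+8\beta)\mathrm{tr}A+\beta U$. So Eq. (10) keeps $\Psi_t\le(1+10\beta)U$. At $t=T$ this proves the proposition, because $M_T=M$ and $C_T\succeq C$.

*The step is small.* By induction, $\mathrm{tr}P^q\le2U/\zeta\le2^q$. Hence $\|N\|\le q/\theta$ and $\|J\|\le2q^2/\beta^2$. Since $B\preceq A/T\preceq(\kappa/T)I$, we get $B\preceq\beta^2J^{-1}$.

Also $\eta\le w_i\le1$, so $\delta_ih_i\le1/(T\eta)+\beta^2/(1-\beta)\le1/2$. Thus $r_i\le1$. By construction $c_i\le1/h_i$.

Since $M_t-M_{t-1}=\sum_is_iw_ix_ix_i^\top-B$, Lemmas 3.2 and 3.3 give $M_t\succ0$ and
$$\Psi_t-\Psi_{t-1}\le F(s)\le F(r).$$

*The gain.* We have $r_ic_i=(1+4\beta)\delta_i$. Restoring the positive semidefinite diagonal terms of the double sum in $Q$ gives
$$Q(r)\succeq(1+4\beta)B-(1+4\beta)^2B\hat JB-\frac B{1-\beta}\succeq\beta B.$$
Here we used $B\hat JB\preceq\frac{\beta^2}{1-\beta}B$ and $\beta\le1/20$. As $G\succeq2\beta NAN$, it follows that
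$$\langle G,Q(r)\rangle\ge2\beta^2\langle B,NAN\rangle.$$

*The cost.* Multiplying $M_{t-1}\succeq I-A$ by $N$ on both sides gives $N^2\preceq N+NAN$. Therefore
$$\begin{aligned}\sum_i(r_iw_i-\delta_i)&\le4\beta\sum_i\delta_i+n2^{-L}+\frac{1+4\beta}{1-\beta}\langle B,N+\beta^2N^2\rangle\\&\le4\beta\sum_i\delta_i+\frac\beta{2T}+\frac{1+6\beta}T\langle A,N\rangle+2\beta^2\langle B,NAN\rangle.\end{aligned}$$
The last two terms are cancelled by the negative terms of $F(r)$, which proves Eq. (10).

Each round needs one inversion, $O(n/d+q)$ matrix products and one call to Lemma 3.4. ∎

### 3.4. Budgets close to the dimension

Proposition 3.5 may waste about $\eta p$ points, which is too many when $k-p$ is small. We recover them by alternately deleting and adding points. Recall that $\Sigma_\pi=I$.

Call $S$ *short* if its points are linearly independent, and *long* if they span $\mathbb R^p$. A basis may be treated as either. For such sets define
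$$g(S)=\big||S|-p\big|,\qquad\varphi(S)=k+\|X_S^+\|_F^2,\qquad\mathcal E_m(S)=\frac{g(S)}m+\frac{m\,\varphi(S)}{pk}.$$
The empty set is short, and $\mathcal E_p(\emptyset)=2$. The next lemma reduces the scale $m$ while almost preserving this value.

**Lemma 3.6.** *Let $0<\sigma\le1/100$, $2\le c\le3$ and $m\le p$. Let $\sigma^3m\le m'\le\sigma m$ and $m'\ge1/3$. Suppose $S$ is short or long, and $\mathcal E_m(S)\le c$. One call to Proposition 3.5, with $\kappa=3$, $\eta=\sigma^4$ and $d\le4p$, produces whichever of the following is requested:*

*(a) a set $S'$ of the opposite type with $\mathcal E_{m'}(S')\le c+20\sigma$;*

*(b) if $S$ is short, a set $S'$ with $|S'|\le p+(c+20\sigma)m'$ and $\Sigma_{S'}\succeq\frac{m'^2}{pk}I$.*

*Proof.* Write $g=g(S)$ and $\varphi=\varphi(S)$. Put $\bar c=c+\sigma$, $v=m\varphi/(pk)$ and $u=\bar c-v\ge g/m+\sigma$. Define
$$\nu=\frac{m'^2}{pk},\qquad\mu=\frac{2u}{\bar c}\cdot\frac{mm'}{pk}.$$
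Then $\mu+\nu\le3\sigma$ and $\nu\le2\mu$. Moreover,
$$\frac{\nu g}\mu\le\frac{\bar cm'}2,\qquad\mu\varphi=\frac{2uv}{\bar c}m'\le\frac{\bar cm'}2,\qquad\nu\varphi\le\sigma\bar cm'.$$
Consequently

$$(\mu+\nu)\Big(\frac g\mu+\frac\varphi{1-3\sigma}\Big)\le g+\frac{1+\sigma}{1-3\sigma}\bar cm'\le g+(c+14\sigma)m'=:U. \tag{11}$$

We have $U\ge1/2$ and $\eta U\le\sigma^4(3m+4m')\le4\sigma m'$. Thus

$$(1+\eta)U\le g+(c+18\sigma)m'. \tag{12}$$

*If $S$ is short,* let $t=\mu$ for (a) and $t=\mu+\nu$ for (b). Apply Proposition 3.5 to the points outside $S$, with
$$a_i=t\pi_i,\qquad M_0=(1-t)\Sigma_S+\mu I,\qquad C=(\mu+\nu-t)I.$$
Here $A\preceq tI\preceq3M_0$, $\sum_ia_i\le tk$, and $\mathrm{tr}M_0^{-1}\le g/\mu+(\varphi-k)/(1-t)$. By Eq. (11), $U$ is admissible.

Let $R$ be the output and $S'=S\cup R$. Since $\pi_i\le1$, we have $A\succeq t(I-\Sigma_S)$, and so
$$0\prec M\preceq\Sigma_{S'}-(t-\mu)I.$$
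Hence $S'$ is long and $|R|=g+g(S')$. With Eq. (12), this proves (b). In case (a) it also gives $\varphi(S')-k\le\mathrm{tr}M^{-1}$.

*If $S$ is long,* then $|S|\le4p$. Work in $\mathbb R^S$, with standard basis $e_i$, and apply the proposition to the points $2e_i$ with
$$a_i=\mu/4,\qquad M_0=X_SX_S^\top+\mu I,\qquad C=\nu I.$$
Now $A=\mu I\preceq M_0$, $\sum_ia_i\le\mu k$, and $\mathrm{tr}M_0^{-1}\le g/\mu+\varphi-k$. Again $U$ is admissible.

The output $R$ satisfies $M=X_SX_S^\top+4\sum_{i\in R}e_ie_i^\top\succ0$. The Gram matrix of $S'=S\setminus R$ is a principal submatrix of $M$. So $S'$ is short and $|R|=g+g(S')$. By Cauchy interlacing, $\varphi(S')-k\le\mathrm{tr}M^{-1}$.

In both instances of (a), Eq. (12) now gives
$$g(S')+\nu(\varphi(S')-k)\le(c+18\sigma)m'.$$
Add $\nu k\le\sigma m'$ and divide by $m'$. ∎

### 3.5. Sparse pools and large budgets

When $k\gg p$, preserving the excess $\rho-1$ through Proposition 3.5 would take a number of rounds polynomial in $k/p$. Independent sampling allows longer steps.

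In this subsection $\gamma$ is below a small absolute constant, and
$$\ell=\lceil C_0\gamma^{-1}\log(2n/\gamma)\rceil$$
for a large absolute constant $C_0$. We call a computation *fast* if it has depth $\tilde O(1)$ and work $\tilde O(\mathrm{nnz}(X)+p^\omega)$.

We use two bounds of Tropp (2012) for independent random symmetric $p\times p$ matrices $Y_i$.

- If $\vartheta>0$ and $\mathbb Ee^{\vartheta Y_i}\preceq I$ for all $i$, then $\Pr[\lambda_{\max}(\sum Y_i)\ge u]\le pe^{-\vartheta u}$.
- (Bernstein.) If $\mathbb EY_i=0$, $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le V$, then $\Pr[\|\sum Y_i\|\ge u]\le2p\exp\big(-u^2/(2V+2Ru/3)\big)$.

**Lemma 3.7.** *Let $W=X^\top DX\succ0$ and $M=X^\top D'X$, with $D,D'$ diagonal and $D\succeq0$. Suppose $\mu W\preceq M\preceq\mu'W$ for known $\mu,\mu'>0$ with $\mu'/\mu=\tilde O(1)$. A fast computation estimates all values $x_i^\top M^{-1}x_i$ and $x_i^\top M^{-1}WM^{-1}x_i$ from above, within a factor $1+\gamma$. The failure probability can be made any fixed power of $\gamma/(2n)$.*

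*Proof.* A sparse subspace embedding $\Omega$ with $\tilde O(p)$ rows and $\tilde O(1)$ nonzeros per column gives, with the required probability, a matrix $Y=\Omega D^{1/2}X$ with $W/2\preceq Y^\top Y\preceq2W$ (Nelson & Nguyen, 2013).

Put $R=(Y^\top Y)^{-1}Y^\top$ and $E=R^\top MR$. On the range of $R^\top$, the spectrum of $E$ lies in $[\mu/2,2\mu']$, and $D^{1/2}XR$ distorts lengths by at most $\sqrt2$. As $M^{-1}=RE^+R^\top$, the desired values are
$$\|(E^+)^{1/2}R^\top x_i\|^2\quad\text{and}\quad\|D^{1/2}XRE^+R^\top x_i\|^2.$$

Replace the two functions of $E$ by truncated binomial series of degree $\tilde O(1)$, with relative error a small multiple of $\gamma$. Multiply on the left by a Johnson–Lindenstrauss matrix with $\tilde O(1)$ rows. Evaluating from the left takes $\tilde O(1)$ matrix–vector products with $X$, $R$ and their transposes. Rescale the results to obtain upper estimates. ∎

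**Lemma 3.8.** *Let $W$ be as above, $a\in[0,1]^n$ and $u>0$. A fast computation chooses probabilities $r_i$ and samples $S$ independently with them. With probability $1-O(\ell^{-2})$,*
$$\Sigma_S\succeq A-uW,\qquad\sum_ir_i\le\sum_ia_i+O\big(u^{-1}\log(p\ell)\big)\langle A,W^{-1}\rangle.$$

*Proof.* Let $y_i=W^{-1/2}x_i$, and let $\hat e_i$ be the estimate of $\|y_i\|^2$ from Lemma 3.7. Set $\vartheta=\ln(p\ell^2)/u$ and $r_i=\min\{1,a_i(1+\vartheta\hat e_i)\}$. The bound on $\sum_ir_i$ is immediate.

Let $s_i$ indicate $i\in S$, and put $h=\vartheta\|y_i\|^2$. If $r_i<1$, then $1-e^{-h}\ge h/(1+h)$ gives
$$\mathbb Ee^{(a_i-s_i)h}\le\exp\big(a_ih-r_i(1-e^{-h})\big)\le1.$$
If $r_i=1$, this expectation is trivially at most $1$. Apply Tropp's first bound to $Y_i=(a_i-s_i)y_iy_i^\top$. ∎

**Lemma 3.9.** *Suppose $\epsilon:=\sqrt{p/k}\le\ell^{-8}$. With probability at least $0.9$, a fast computation returns $S$ with $|S|\le k$ and $\Sigma_S\succeq(1-(2+O(\gamma))\epsilon)\Sigma_\pi$.*

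*Proof.* Replace the instance by the direct sum of $\ell^4$ copies of it, multiplying $n,p,k$ by $\ell^4$ and keeping $\ell$ fixed. This preserves $\epsilon$ and ensures $p\ge\ell^4$. In a solution of the larger instance, the copy with the fewest selected points solves the original.

Assume $\Sigma_\pi=I$. We describe one trial, and will repeat it at the end.

*Heavy points.* Estimate each $\|x_i\|^2$ by Lemma 3.7. Call $i$ heavy if its estimate exceeds $\ell^2\epsilon^2$, and light otherwise. Since $\sum_i\pi_i\|x_i\|^2=p$, the heavy points have total weight $k_h=O(k/\ell^2)$.

Let $u=\ell\epsilon$, and select every heavy point with $(1+u)\pi_i>1$. Let $\Sigma_h=\sum\pi_ix_ix_i^\top$, summed over the remaining heavy points. Apply Lemma 3.8 to those points with $a_i=(1+u)\pi_i$ and $W=\Sigma_h+\epsilon I$.

The selected heavy points then dominate the heavy part of $\Sigma_\pi$ up to an error $u\epsilon I\preceq\gamma\epsilon I$. Their inclusion probabilities sum to at most
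$$(1+u)k_h+O\big(p\log(p\ell)/u\big)=k_h+O(\gamma\epsilon k).$$

*Light points.* Set $a_i=(1-(1+C_1\gamma)\epsilon)\pi_i$, where the absolute constant $C_1$ is chosen below and $C_1\gamma\le1$. Multiply the light points by $\epsilon^{-1/2}$, so that $\|x_i\|^2\le\ell^2\epsilon$ and $A\preceq I/\epsilon$.

Assign them independently and uniformly to $T=\ell^{10}$ groups. Let $B_t$ be the part of $A$ in group $t$. By Bernstein's inequality, with probability $1-O(\ell^{-2})$ all groups satisfy $\|B_t\|\le2/(T\epsilon)$. Condition on this event.

Use Eq. (9) with $\theta=\gamma^2$, $\zeta=1$ and $q=\lceil\log_2(\ell^2k)\rceil$, and start from $M_0=I$. In round $t$, let $N$ and $J=J_t$ come from $M_{t-1}$. Obtain estimates $h_i\in[x_i^\top Jx_i,(1+\gamma)x_i^\top Jx_i]$ from Lemma 3.7. Select the points of group $t$ independently, with probabilities
$$r_i=\min\big\{1,\ a_i\big(1+\gamma\epsilon+(1+8\gamma)h_i\big)\big\}.$$
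Set $M_t=M_{t-1}+Z$, where $Z=\sum(s_i-a_i)x_ix_i^\top$ is summed over the group.

With $\alpha=1+10\gamma$, define
$$C_t=\alpha\sum_{j>t}B_j+\frac{2\alpha\gamma}\epsilon I,\qquad\Psi_t=\alpha\sum_{j\le t}\langle B_j,J_j\rangle+\Phi_{C_t}(M_t).$$
Since $p/\epsilon=\epsilon k$, we have $\Psi_0+1\le(1+O(\gamma))\epsilon k\le k$.

For the analysis only, stop the trial if an estimate is wrong, if $\|Z\|>\ell^{-3}$, or if $\Psi_t>\ell^2k$. In the first two cases leave $\Psi$ at its previous value.

*One round.* Before stopping, $\mathrm{tr}P^q\le2^q$. So $\|N\|\le q/\theta$ and $\|J\|\le2q^2/\gamma^2\le\ell^2$. Also $M_{t-1}\preceq(1+T)I$, so the hypothesis of Lemma 3.7 holds.

It follows that $a_i\le r_i\le(1+3\ell^4\epsilon)a_i\le(1+\gamma)a_i$. The conditional mean $\bar Z$ of $Z$ therefore satisfies $0\preceq\bar Z\preceq6\ell^{-6}I$. The summands of $Z-\bar Z$ have norm at most $\ell^{-6}$ and total variance at most $4\ell^{-8}$. Hence
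$$\Pr[\|Z\|>\ell^{-3}]\le2p\,e^{-\Omega(\ell^2)}.$$

When $\|Z\|\le\ell^{-3}$, we have $\|J^{1/2}ZJ^{1/2}\|\le\gamma$. The inequality $y/(1+y)\ge y-(1+2\gamma)y^2$ for $|y|\le\gamma$ then gives
$$\Gamma_J(Z)\succeq Q:=Z-(1+2\gamma)ZJZ.$$
By independence and $\bar ZJ\bar Z\preceq\gamma\bar Z$,
$$\mathbb EQ\succeq\sum_i\Big[(1-2\gamma)(r_i-a_i)-(1+2\gamma)r_i(1-r_i)\,x_i^\top Jx_i\Big]x_ix_i^\top\succeq\frac{\gamma\epsilon}2B_t.$$
For $r_i<1$, the last step uses $(1-2\gamma)(1+8\gamma)\ge(1+2\gamma)(1+\gamma)$. For $r_i=1$, it uses $1-a_i\ge\epsilon$.

On the event $\|Z\|\le\ell^{-3}$, Lemma 3.2 gives $M_t\succ0$ and
$$\Psi_t-\Psi_{t-1}\le F:=\alpha\gamma^2\langle B_t,N^2\rangle-\langle G,Q\rangle.$$
Since $G\succeq(2\alpha\gamma/\epsilon)N^2$, we have $\mathbb EF\le0$. For every outcome, $|F|$ is at most a fixed polynomial in $n\ell$, because $\|P^{q-1}\|\le\ell^2k$. Removing the event $\|Z\|>\ell^{-3}$ therefore changes the expectation by at most $1/T$.

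Thus the stopped potential has expectation at most $\Psi_0+1$. By Markov's inequality and the failure bounds above, the trial stops with probability $O(\ell^{-2})$.

*The outcome.* If the trial does not stop, then $M_T\succ0$. Undoing the scaling and adding the heavy points, we obtain with probability $1-O(\ell^{-2})$
$$\Sigma_S\succeq\big(1-(1+C_1\gamma)\epsilon-\epsilon-\gamma\epsilon\big)I.$$

The light inclusion probabilities sum to at most $\sum_ia_i+\gamma\epsilon k+\Psi_T$. By Markov's inequality, the stopped potential is at most $(1+\gamma)(\Psi_0+1)$ with probability at least $\gamma/2$.

The sum $\sum(s_i-r_i)$ over all sampled points, taken up to stopping, is a martingale of variance $O(k)$. By Chebyshev's inequality it exceeds $\gamma\epsilon k$ with probability $O(1/(\gamma^2p))=O(\ell^{-2})$.

So with probability at least $\gamma/4$,
$$|S|\le\big(1-(1+C_1\gamma)\epsilon\big)k+(1+O(\gamma))\epsilon k.$$
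The implied constant does not depend on $C_1$, so a large enough $C_1$ gives $|S|\le k$.

Run $O(1/\gamma)$ trials in parallel and return any output of size at most $k$. One exists with probability at least $0.95$. The probability that some trial violates the spectral bound is $O(1/(\gamma\ell^2))\le0.05$. ∎

### 3.6. Proof of Theorem 1.1

*Proof of Eq. (3).* Apply Lemma 3.1 with $a=\tau\pi$ and $M_0=\lambda I$. By Eq. (7), $|S|<k+1$ and $\Sigma_S\succ\rho^{-1}I$. ∎

*Proof of Eq. (4).* Set
$$\Delta=k+1-p,\qquad m_*=\frac\Delta{2+\gamma/2}\ge\frac13,\qquad\sigma=\frac\gamma{100\log_2(3p)}.$$
Note that $\rho=k(\sqrt{k+1}+\sqrt p)^2/\Delta^2$.

First suppose $m_*>\sigma p$. Then $\rho\le4(1+p/\Delta)^2\le4/\sigma^2=\tilde O(1)$. Apply Proposition 3.5 with
$$\eta=\frac\gamma{4\rho},\quad a=(1-\eta)\tau\pi,\quad M_0=(\lambda+\eta)I,\quad C=0,\quad\kappa=\frac1\eta,\quad U=(1-\eta)(k+1).$$
Eq. (7) shows that $U$ is admissible. We obtain $|S|\le(1-\eta^2)(k+1)<k+1$ and
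$$\Sigma_S\succeq(\rho^{-1}-2\eta)I\succeq\frac1{(1+\gamma)\rho}I.$$

Now suppose $m_*\le\sigma p$. Let $j$ be the largest odd integer with $\sigma^jp\ge m_*$. Then $1\le j\le\log_2(3p)$, so $20\sigma j\le\gamma/5$.

Starting from $\emptyset$, apply Lemma 3.6(a) $j-1$ times, through the scales $p,\sigma p,\dots,\sigma^{j-1}p$. Since $j-1$ is even, the resulting set is short. By maximality of $j$, the ratio $m_*/(\sigma^{j-1}p)$ lies in $[\sigma^3,\sigma]$. So Lemma 3.6(b) applies with $m'=m_*$, and gives
$$|S|\le p+(2+\gamma/5)m_*<k+1,\qquad\Sigma_S\succeq\frac{\Delta^2}{4pk(1+\gamma/4)^2}I\succeq\frac1{(1+\gamma)\rho}I.$$
The last step uses $\rho\ge4pk/\Delta^2$.

In either case the algorithm performs $\tilde O(1)$ inversions of order at most $4p$. Everything else has depth $\tilde O(1)$ and work $\tilde O(np^{\omega-1})$. Deterministic parallel inversion gives the stated bounds. ∎

*Proof of Eq. (5).* Let $\epsilon=\sqrt{p/k}$. We have
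$$1-\frac1\rho=\frac{2\sqrt{p(k+1)}-p-1}k\ge\max\Big\{\frac\epsilon2,\ 2\epsilon-2\epsilon^2\Big\}.$$
The first bound gives $\epsilon\rho\le2(\rho-1)$. So it suffices to attain ratio $(1+O(\gamma\epsilon))\rho$ and then rescale $\gamma$ by a constant. If $\epsilon\le\ell^{-8}$, this follows from Lemma 3.9 and the second bound.

Otherwise $k=\tilde O(p)$, and we shrink the pool. Let $\gamma'=\gamma\epsilon$ and $K=\ell^2/\gamma'^2=\tilde O(1)$. Keep the weight of every point with $\pi_i\ge1/K$. Apply Lemma 3.8 to the other points, with $a_i=K\pi_i$, $W=\Sigma_\pi$ and $u=\gamma'K$. Give each sampled point weight $1/K$ and discard the rest.

The new weights $\pi'\in[0,1]^n$ satisfy $\Sigma_{\pi'}\succeq(1-\gamma')\Sigma_\pi$. Their sum has mean at most $(1+\gamma')k$ and variance at most $2k/K$. So it is at most $(1+2\gamma')k$, except with probability $O(\ell^{-2})$.

Thus $\pi'/(1+2\gamma')$ is feasible and has $O(Kk)=\tilde O(p)$ nonzero entries. Round it by the algorithm for Eq. (4), with accuracy $\gamma'$ and randomized parallel inversion. This takes depth $\tilde O(1)$ and work $\tilde O(p^\omega)$, and gives ratio $(1+O(\gamma'))\rho$. ∎

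## 4. Extension to end-to-end running time

Theorem 1.1 takes the fractional design as input. For $f_D(\Sigma)=(\det\Sigma)^{-1/p}$ and $f_G(\Sigma)=\max_ix_i^\top\Sigma^{-1}x_i$, the with-replacement relaxation fits within the deterministic parallel bounds as well.

**Corollary 4.1.** *Let $X$ have full column rank, $b=1$ and $n\ge k\ge p$. A design within a factor $(1+\gamma)\rho$ of optimal for both $f_D$ and $f_G$ can be computed deterministically from $X$, in depth $\tilde O(1)$ and work $\tilde O(np^{\omega-1}+p^{\omega+1/2})$.*

*Proof.* Cohen, Cousins, Lee & Yang (2019) use $O(\gamma^{-1}\log n)$ exact leverage-score computations to find weights that, scaled to sum to $k$, satisfy
$$x_i^\top\Sigma_\pi^{-1}x_i\le(1+\gamma)p/k\quad\text{for all }i.$$
Let $S$ be any nonsingular design of size at most $k$. Since $\sum_{i\in S}x_i^\top\Sigma_S^{-1}x_i=p$, we have $f_G(\Sigma_S)\ge p/k$. By the AM–GM inequality,
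$$\det(\Sigma_\pi^{-1}\Sigma_S)^{1/p}\le\mathrm{tr}(\Sigma_\pi^{-1}\Sigma_S)/p\le1+\gamma.$$
So $f(\Sigma_\pi)\le(1+\gamma)f(\Sigma_S)$ for both criteria. Apply Eq. (4) and rescale $\gamma$. ∎

## 5. Concluding remarks and open questions

For every budget and every regular criterion, a fractional design can be rounded in input-sparsity work and polylogarithmic depth, at essentially the best published ratio for general criteria. The results are theoretical. The polylogarithmic factors are large, and we have not studied numerical stability or run experiments. Outside the setting of Corollary 4.1, the cost of solving Eq. (6) must still be added.

Two questions remain. Can the ratio in Eq. (5) be attained deterministically with polylogarithmic depth and $\tilde O(np^{\omega-1})$ work? Can the dependence on $1/\gamma$ in the parallel algorithms be made logarithmic?
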